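# The Price of Going Loopless: A Sharp Step-Size Threshold for PAGE-PG

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopless variance-reduced methods are commonly regarded as at least as robust as their double-loop counterparts. We show that, for the policy gradient method PAGE-PG, this can fail by a polynomial factor. Let $N$ be the large batch-size, and let the step-size be $\kappa$ times its natural scale. The average squared gradient norm is known to be $\mathcal O(N^{-1})$ for $\kappa<1$. We prove that, for every $\kappa>1$, its worst-case value is $N^{-1/(2\kappa^2)}$ and that of the best iterate is $N^{-1/2}$, both up to logarithmic factors. A fixed loop with the same cost keeps the rate $\mathcal O(N^{-1})$ for all $\kappa<\sqrt2$ and is never worse than $\mathcal O(N^{-1/2})$. Once $\kappa$ exceeds a numerical constant, no switching rule with the same average cost, however adaptive, improves on the loop's exponent. The lower bounds hold for two-action, one-step MDPs that satisfy all the standard assumptions.

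## 1 Introduction

Recursive variance reduction lowers the number of trajectories needed for an $\epsilon$-stationary policy from $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-3})$. It updates a gradient estimate with small batches and occasionally recomputes it from a large batch. SRVRPG (Xu et al., 2020) recomputes it at fixed intervals. PAGE-PG (Gargiani et al., 2022) tosses a coin instead.

Gargiani et al. motivate the coin by the ease of tuning and robustness of loopless methods. They prove the $\mathcal O(\epsilon^{-3})$ bound under a step-size restriction. They also report that the methods they tested need very small steps and are extremely sensitive to this choice, and they suggest that adaptive switching should outperform predefined schedules.

This raises three questions. How far can the step-size restriction be relaxed? What happens beyond the limit? Can a better switching rule remove it?

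**Main contributions.**

- We locate the exact limit. In terms of the mean-square smoothness constant, the step-size of Gargiani et al. can be multiplied by any factor below $\sqrt2$ and by no factor above it.
- We determine the worst-case error of PAGE-PG for every larger factor, up to logarithms. Its exponent jumps from $1$ to $1/2$ at the threshold and then decays to zero.
- We show that this threshold is caused by the coin. The fixed loop tolerates any factor below $2$, and it is polynomially better than PAGE-PG for every factor above $\sqrt2$.
- We prove a lower bound for all adaptive switching rules. It matches the fixed loop for all sufficiently large factors.

## 2 Problem Setting

**Markov Decision Process.** We consider episodic MDPs with horizon $H$, discount factor $\gamma\in(0,1)$ and rewards in $[-R,R]$. A policy $\pi_\theta$ induces a trajectory distribution $p(\cdot\,|\,\theta)$ and an expected return $V(\theta)$. We write $V^*=\sup V$.

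**Policy Gradient.** The GPOMDP estimator is
$$g(\tau|\theta)=\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h)\sum_{j\le h}\nabla\log\pi_\theta(a_j|s_j).$$
For $\tau\sim p(\cdot\,|\,\theta')$, the off-policy version $g^{\omega_{\theta'}}(\tau|\theta)$ multiplies the $h$-th term by $\prod_{j\le h}\pi_\theta(a_j|s_j)/\pi_{\theta'}(a_j|s_j)$. Both have mean $\nabla V(\theta)$. For $H=1$ they coincide with the REINFORCE estimators.

**Notation.** For iterates $\theta_t$ and gradient estimates $v_t$, let
$$\nabla_t=\nabla V(\theta_t),\qquad e_t=v_t-\nabla_t,\qquad \mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_t\|^2 .$$
All statements are for sufficiently large $N$, and $\Lambda=\lceil\log N\rceil$. The letters $c,K$ denote positive constants that do not depend on $N$ or $T$ and may change between occurrences. The symbols $\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\Lambda^2}$. This property survives union bounds over polynomially many events.

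## 3 Related Work

Variance reduction was brought to policy gradients by Papini et al. (2018). The recursive estimator is that of SARAH (Nguyen et al., 2017), and its loopless forms are L2S (Li et al., 2020) and PAGE (Li et al., 2021). The case for removing loops was made by Kovalev et al. (2020).

The closest results are sufficient conditions on the step-size. In the normalization (2) below, Gargiani et al. use $\kappa=1/\sqrt2$. The analyses of PAGE by Li et al. (2021) and of fixed-loop SARAH by Nguyen et al. (2022) both reach $\kappa<1$. Condat and Richtárik (2025) allow larger steps for weakly convex components, and their condition returns to $\kappa<1$ in the general case. Luo et al. (2026) give high-probability guarantees by bounding the longest epoch, and Marumo and Takeda (2026) avoid tuning by changing the parameter update. We know of no earlier result that proves $\kappa\le1$ necessary, finds the rate beyond it, or shows that the loop tolerates more.

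Known lower bounds concern the best possible algorithm. Examples are those of Arjevani et al. (2023) for stochastic optimization, Peng et al. (2026) for finite sums, Paczolay et al. (2026) for black-box policy optimization, and Cesani et al. (2026) for the optimality gap. They apply equally to the coin and the loop, so they cannot separate the two.

We borrow two ideas. First, exponential growth stopped at a memoryless time produces a power law (Reed and Hughes, 2002). Related heavy tails are known for SGD (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Second, our noise is built from orthogonal random Fourier features (Rahimi and Recht, 2007; Yu et al., 2016).

### 3.1 Recursive Methods and Switching Rules

The methods we study iterate $\theta_{t+1}=\theta_t+\eta v_t$, where
$$v_t=\begin{cases}\frac1N\sum_{i=1}^N g(\tau_i|\theta_t)&\text{(refresh)},\\[2pt] v_{t-1}+\frac1B\sum_{i=1}^B\big[g(\tau_i|\theta_t)-g^{\omega_{\theta_t}}(\tau_i|\theta_{t-1})\big]&\text{(recursive step)},\end{cases}\tag{1}$$
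and the $\tau_i$ are drawn from $p(\cdot\,|\,\theta_t)$. Time $0$ is a refresh. An *epoch* lasts from one refresh to the next.

**PAGE-PG** refreshes independently with probability $p=1/N$, as in Corollary 4.9 of Gargiani et al.

**SRVRPG** refreshes at the multiples of $N$.

**A switching rule** is any way of choosing between the two updates that makes, in expectation, at most $T/N$ refreshes at times $1,\dots,T-1$. It may be randomized, may use the whole history, and may know the MDP.

Both methods are switching rules. Every switching rule uses at most $N+(B+1)T$ trajectories on average.

## 4 The Step-Size Threshold

Fix $B\in\mathbb N$ and $\kappa>0$. With $C$ as in Assumption 4.2 below, we take
$$\eta=\kappa\sqrt{\frac{B}{CN}},\qquad \nu:=\frac{\eta^2C}{B}=\frac{\kappa^2}{N},\qquad N^{3/2}\le T\le N^{7/4}.\tag{2}$$
The $\mathcal O(\epsilon^{-3})$ sample complexity is the statement that $\mathcal E=\mathcal O(1/N)$ for $T\asymp N^{3/2}$.

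### 4.1 Theoretical Analysis

Technical lemmas are in Appendix B, and the theorems are proved in Appendix C.

**Assumption 4.1 (Regularity).** For all parameters, states and actions, $\|\nabla\log\pi_\theta(a|s)\|\le G$, $\|\nabla^2\log\pi_\theta(a|s)\|\le M$ and $\operatorname{Var}(g(\tau|\theta))\le\sigma^2$. The importance weight between any two policies has variance at most $W$.

**Assumption 4.2 (Mean-square smoothness).** For all $\theta,\theta'$ and $\tau\sim p(\cdot\,|\,\theta')$,
$$\mathbb E\|g(\tau|\theta')-g^{\omega_{\theta'}}(\tau|\theta)\|^2\le C\|\theta'-\theta\|^2 .$$

**Remark 4.3.** Assumption 4.1 collects the four assumptions of Gargiani et al. Their Lemma B.1 derives Assumption 4.2 from it with an explicit, conservative $C$, and their main proof works for any valid $C$. Our threshold is exact in terms of the constant in Assumption 4.2. On our instances their explicit value is larger only by a factor independent of $N$.

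We call an MDP with a policy class a *standard instance* if it has $H=1$ and two actions, and satisfies both assumptions with $R=G=\sigma=W=C=1$ and $M=2$. Rescaling the rewards gives any other value of $C$ without changing the iterates.

**Theorem 4.4 (Upper bounds for PAGE-PG).** *Under Assumptions 4.1 and 4.2, PAGE-PG satisfies:*

1. *$\mathcal E=\mathcal O(N^{-1})$ if $\kappa<1$;*
2. *$\mathcal E=\mathcal O(N^{-1/(2\kappa^2)}\log N)$ if $\kappa\ge1$;*
3. *$\mathbb E\min_{t<T}\|\nabla_t\|^2=\mathcal O(N^{-1/2}\log N)$ for every $\kappa$.*

Part 1 is the argument of Li et al. (2021), included for completeness. Our main result is that parts 2 and 3 are tight.

**Theorem 4.5 (Lower bound for PAGE-PG).** *Let $\kappa>1$. For every large $N$ there is a standard instance with $\mathcal O(\log^4N)$ parameters on which PAGE-PG, started at $\theta_0=0$, satisfies*
$$\mathcal E=\tilde\Omega\big(N^{-1/(2\kappa^2)}\big)\qquad\text{and, w.o.p.,}\qquad\min_{t<T}\|\nabla_t\|^2=\tilde\Omega\big(N^{-1/2}\big).$$

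The second bound shows that no way of selecting the output among the iterates restores the rate $N^{-1}$.

The exponent has a simple explanation. A gain of order one in $V$ injects a squared error of order $\eta$ into the estimate. The error moves the iterate, and this motion creates more error, so the squared error can grow like $e^{\kappa^2t/N}$. An epoch survives $t$ steps with probability about $e^{-t/N}$. The error therefore reaches order one with probability about $\eta^{1/\kappa^2}$. The difficulty in the lower bound is that $V$ is bounded, so the ascent that feeds this process must be continually renewed.

**Theorem 4.6 (The fixed loop).** *Under Assumptions 4.1 and 4.2, SRVRPG satisfies $\mathcal E=\mathcal O(N^{-1})$ if $\kappa<\sqrt2$, and $\mathcal E=\mathcal O(N^{-1/2})$ for every $\kappa$.*

**Theorem 4.7 (Lower bound for all switching rules).** *There is a numerical constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every large $N$, there is a standard instance with $\mathcal O(\log^4N)$ parameters on which every switching rule, from every starting point, has $\mathcal E=\Omega(N^{-1/2}\log^{-6}N)$.*

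Theorems 4.5 and 4.6 immediately give a separation at equal step-size and equal cost.

**Corollary 4.8.** *Let $1<\kappa<\sqrt2$, $N=\lceil\epsilon^{-2}\rceil$ and $T=\lceil N^{3/2}\rceil$, so that both methods use $\mathcal O(\epsilon^{-3})$ trajectories on average. SRVRPG achieves $\mathcal E=\mathcal O(\epsilon^2)$ on every standard instance. On some standard instance, w.o.p. every policy visited by PAGE-PG has gradient norm $\tilde\Omega(\sqrt\epsilon)$.*

**Table 1.** Worst-case value of $\mathcal E$ over standard instances.

| Method | $\kappa<1$ | $1<\kappa<\sqrt2$ | $\sqrt2\le\kappa<\kappa_0$ | $\kappa\ge\kappa_0$ |
|---|---|---|---|---|
| PAGE-PG | $\mathcal O(N^{-1})$ | $\tilde\Theta(N^{-1/(2\kappa^2)})$ | $\tilde\Theta(N^{-1/(2\kappa^2)})$ | $\tilde\Theta(N^{-1/(2\kappa^2)})$ |
| SRVRPG | $\mathcal O(N^{-1})$ | $\mathcal O(N^{-1})$ | $\mathcal O(N^{-1/2})$ | $\tilde\Theta(N^{-1/2})$ |
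| Best switching rule | $\mathcal O(N^{-1})$ | $\mathcal O(N^{-1})$ | $\mathcal O(N^{-1/2})$ | $\tilde\Theta(N^{-1/2})$ |

## 5 Worst-Case Instances

In both instances a state $s$ is drawn, the agent plays $a\in\{-1,1\}$ and receives the reward $a$. The policy is
$$\pi_\theta(a|s)=\tfrac12\big(1+a f(\theta,s)\big),\qquad\text{so that}\qquad V(\theta)=\mathbb E_sf(\theta,s).$$
The state encodes one or two independent *noise fields*. A noise field of scale $\ell$ on $\mathbb R^m$ is
$$\zeta_\ell(u)=\frac{\sqrt2\,\ell^2}{m}\sum_{i=1}^m\cos\Big(\frac{\sqrt m}{\ell}\langle o_i,u\rangle+\phi_i\Big),$$
where $(o_i)$ is a uniformly random orthonormal basis and the $\phi_i$ are independent uniform phases. The field has mean zero. Throughout, $d=\Lambda^4$.

### 5.1 The Two Constructions

**Two lanes (Theorem 4.5).** Let $\theta=(x,w,z,y)\in\mathbb R^d\times\mathbb R^3$ and
$$q=\kappa^{-2},\qquad\alpha=\Lambda^{-11/(1-q)},\qquad\beta=\Lambda^{-j_0},\qquad\lambda=\frac{\alpha\sqrt\eta}{\Lambda},\qquad\bar w=\sqrt\eta\,w,\qquad\bar y=\alpha\sqrt\eta\,y .$$
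The constant $j_0\ge4$ is fixed in Lemma B.7. The constants $c,K$ will not depend on $j_0$, although the meaning of "large $N$" does.

Let $I_+(r)$ and $I_-(r)$ be the sets of reals within distance $r$ of $20\mathbb Z$ and of $10+20\mathbb Z$, respectively. Fix smooth $20$-periodic functions $F$ and $\chi$ such that:

- $|\chi|\le1$, and $\chi=\pm1$ on $I_\pm(4.5)$;
- $F'=0$ on $I_\pm(4)$;
- $|F'|\ge|\chi'|+1$ on $[4.5,5.5]\cup[14.5,15.5]$.

For $r=1,\dots,4$ define the nested sets
$$\mathcal Q_r=\Big\{\bar w\in I_-(r),\ \bar y\ge\tfrac{6-r}{10}\Big\}\cup\Big\{\bar w\in I_+(r),\ \bar y\le-\tfrac{6-r}{10}\Big\}.$$
Fix a smooth function $\Gamma(\bar w,\bar y)\in[0,1]$ with bounded derivatives that equals $0$ on $\mathcal Q_2$ and $1$ outside $\mathcal Q_3$. Points outside $\mathcal Q_4$ are called *active*. The instance is
$$\begin{aligned}V(\theta)&=\Lambda^{-1}\big[F(\bar w)+\chi(\bar w)\sin\bar y\big]+\beta\cos z,\\ f(\theta,s)&=V(\theta)+(1-\Lambda^{-1})\,\zeta_\eta(x,w,z)+\Lambda^{-3}\,\Gamma(\bar w,\bar y)\,\zeta_{\eta\lambda}(\theta).\end{aligned}$$
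We have $\partial_yV=\lambda\chi(\bar w)\cos\bar y$ and $|\partial_wV|\le K\sqrt\eta/\Lambda$. Wherever $|\chi|<1$, we also have $|\partial_wV|\ge\sqrt\eta/\Lambda$. Hence
$$\|\nabla V(\theta)\|\ge\lambda/2\qquad\text{whenever }|\bar y|\le1.\tag{3}$$

The coordinates have separate roles. The error grows in the flat directions $x$, and $z$ turns a large error into a large gradient. The coordinate $w$ selects one of two lanes, in which $y$ climbs in opposite directions.

Roughly, reaching the end of a lane takes $\alpha^{-2}$ epochs. An error large enough to change lanes occurs every $\alpha^{-2q}$ epochs. The second time is shorter exactly when $\kappa>1$. The factor $\Gamma$ turns off the source of error when the iterate is heading back toward $y=0$. As a result, neither climb is completed.

**Lattice (Theorem 4.7).** Let $\theta\in\mathbb R^d$, $\varepsilon=10^{-5}$, $b=\sqrt\eta\,\Lambda^{-3}$ and
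$$V(\theta)=\frac1{\Lambda d}\sum_{i=1}^d\cos(k\theta^i),\qquad f(\theta,s)=V(\theta)+\tfrac12\zeta_{\eta b}(\theta).$$
The frequency $k$ is chosen so that the smoothness constant $L_0=k^2/(\Lambda d)$ of $V$ satisfies $\eta L_0=\varepsilon\nu$. Thus $k\asymp\sqrt\eta\,\Lambda^{5/2}$. The critical points form the lattice $\mathcal L=(\pi/k)\mathbb Z^d$, and
$$\tfrac2\pi L_0\operatorname{dist}(\theta,\mathcal L)\le\|\nabla V(\theta)\|\le\sqrt\eta.\tag{4}$$

## 6 Conclusions, Limitations & Future Works

The step-size restriction of PAGE-PG is necessary up to a factor $\sqrt2$, and we have determined the polynomial loss beyond that point. The fixed loop has both a higher threshold and a smaller loss. The following limitations remain.

**An open range.** We do not know whether any switching rule attains $\mathcal O(N^{-1})$ for $\sqrt2\le\kappa<\kappa_0$, and our $\kappa_0$ is large. We also have no lower bound for PAGE-PG at exactly $\kappa=1$.

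**Asymptotic, worst-case statements.** The instances depend on $N$, and the logarithmic exponents in Theorem 4.5 grow as $\kappa\downarrow1$. We ran no experiments and do not claim that this mechanism explains any particular benchmark.

**Constant steps.** The lower bounds do not cover normalized or truncated steps, or rules that exceed the refresh budget. For large $\kappa$, Theorem 4.7 shows that restoring the worst-case rate requires more than a better timing of the refreshes.

## A Algorithmic Description in Terms of Runs

A *run* from $\theta$ is the process (1) that refreshes at $\theta$ and never refreshes again. Along a run, $e_t$ is a martingale. We write $\xi_t=e_{t+1}-e_t$ and let $\Sigma_t$ be the conditional covariance of $\xi_t$.

Generate the large and small batches of each time step from independent random seeds. The run *launched at time $t$* starts from $\theta_t$ and uses the large-batch seed of time $t$ and the small-batch seeds of later times. It is defined whether or not the algorithm refreshes at $t$. We use three facts.

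1. The point $\theta_t$ is independent of those seeds. So a property that holds w.o.p. for a run, uniformly in its starting point, holds w.o.p. for polynomially many launched runs at once.
2. Under any switching rule, an epoch of length $n$ follows the run launched at its start. The next epoch starts at the $n$-th iterate of that run.
3. For PAGE-PG, the length of an epoch is geometric and independent of its run, and the coin at time $t$ is independent of $\theta_t$ and the past.

## B Technical Lemmas

We use two concentration inequalities for martingales started at zero.

- **Freedman (1975).** A real martingale with increments bounded by $h$ and predictable variation at most $S$ satisfies $\mathbb P(\max_t|X_t|\ge u)\le2\exp(-u^2/(2S+2hu))$.
- **Pinelis (1994).** A Euclidean martingale with $n$ increments of norm at most $h$ satisfies $\mathbb P(\max_t\|X_t\|\ge u)\le2\exp(-u^2/(2nh^2))$.

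### B.1 General Tools

By Assumption 4.2 and Jensen's inequality, $V$ is $L$-smooth with $L=\sqrt C$. Therefore
$$V(\theta_{t+1})-V(\theta_t)\ge\eta\langle\nabla_t,v_t\rangle-\frac{L\eta^2}2\|v_t\|^2=\frac\eta2\Big(\|\nabla_t\|^2+(1-\eta L)\|v_t\|^2-\|e_t\|^2\Big).\tag{5}$$
Let $\mathbb E_t$ denote expectation given the history up to and including $v_t$. Then
$$\mathbb E_t\|e_{t+1}\|^2\le\begin{cases}\|e_t\|^2+\nu\|v_t\|^2&\text{for a recursive step},\\ \sigma^2/N&\text{for a refresh}.\end{cases}\tag{6}$$

**Lemma B.1.** *Let $\nu'=\nu/(1-\eta L)$ and $\Phi_t=\eta+\|e_t\|^2+\frac{2\nu'}\eta(V^*-V(\theta_t))$. After a refresh, the conditional mean of $\Phi$ is at most $K\eta$. For a recursive step,*
$$\mathbb E_t\Phi_{t+1}\le(1+\nu')\Phi_t-\nu'\|\nabla_t\|^2.$$
*Consequently, every run satisfies $\sum_{t<N}\mathbb E\|\nabla_t\|^2\le K\sqrt N$.*

*Proof.* The first claim holds because $V$ is bounded and $\nu'/\eta\le K\eta$. For the second, subtract $2\nu'/\eta$ times (5) from (6). The terms in $\|v_t\|^2$ cancel, and $\|e_t\|^2\le\Phi_t$. Unrolling the recursion gives $\nu'\sum_{t<N}\mathbb E\|\nabla_t\|^2\le(1+\nu')^N\mathbb E\Phi_0\le K\eta$. ∎

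**Lemma B.2.** *A noise field on $\mathbb R^m$, $m\ge4$, satisfies $|\zeta_\ell|\le\sqrt2\ell^2$, $\|\nabla\zeta_\ell\|\le\sqrt2\ell$, $\|\nabla^2\zeta_\ell\|\le\sqrt2$ and $\operatorname{Cov}\nabla\zeta_\ell(u)=\ell^2I/m$. Let $\Xi=\operatorname{Cov}(\nabla\zeta_\ell(u+\delta)-\nabla\zeta_\ell(u))$ and $r=\|\delta\|/\ell$. Then:*

1. *$(1-r^2/4)\|\delta\|^2\le\operatorname{tr}\Xi\le\|\delta\|^2$;*
2. *$\operatorname{tr}\Xi\ge\frac25\min(\|\delta\|,\ell)^2$ and $\|\Xi\|\le\frac4m\min(\|\delta\|,\ell)^2$;*
3. *if $r\le1/2$, then $\Xi\succeq\|\delta\|^2I/(6m)$.*

*Proof.* The first statements follow from orthonormality. For a unit vector $h$, put $X=\sqrt m\langle o_1,\delta\rangle/\|\delta\|$ and $Y=\sqrt m\langle o_1,h\rangle$. Averaging over the phases gives
$$\operatorname{tr}\Xi=2\ell^2\,\mathbb E[1-\cos rX],\qquad h^\top\Xi h=\frac{2\ell^2}m\,\mathbb E[Y^2(1-\cos rX)].$$
The moments of the uniform distribution on the sphere give $\mathbb EX^2=1$, $\mathbb EX^4\le3$, $\frac12\le\mathbb EX^2Y^2\le3$ and $\mathbb EX^4Y^2\le15$. Combine these with
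$$t^2/2-t^4/24\le1-\cos t\le\min(2,t^2/2).$$
This proves everything except the trace bound in part 2 for $r>1$. For that case, the density of $X$ is unimodal and at most $1/\sqrt{2\pi}$. Integration by parts gives $|\mathbb E\cos rX|\le2/(r\sqrt{2\pi})\le4/5$. ∎

**Lemma B.3.** *Both instances of Section 5 are standard. Along a run, with $D=\nabla f(\theta_{t+1},s)-\nabla f(\theta_t,s)$,*
$$\operatorname{Cov}D\preceq B\Sigma_t\preceq\operatorname{Cov}D+K\Lambda^{-2}\,\mathbb E_s[DD^\top].\tag{7}$$
*Moreover $\|\xi_t\|\le3\sup_s\|D\|$, and the same holds for each coordinate.*

*Proof.* Let $\tau=(s,a)$ be drawn under $\theta'$, and put $\psi=1/(1+af(\theta',s))$. Direct computation gives
$$g(\tau|\theta')=\psi\nabla f(\theta',s),\qquad g^{\omega_{\theta'}}(\tau|\theta)=\psi\nabla f(\theta,s),$$
$$\mathbb E[\psi\,|\,s]=1,\qquad\mathbb E[\psi^2\,|\,s]=\frac1{1-f(\theta',s)^2}.$$
So $\xi_t$ is an average of $B$ independent copies of $\psi D-\mathbb E_sD$. Since $|f|\le K/\Lambda$, this gives (7) and the bounds on $\xi_t$.

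In both instances, $f$ and $\nabla f$ tend to zero uniformly and $\|\nabla^2f\|\le\sqrt2+o(1)$. This gives Assumption 4.1 with the stated constants.

For Assumption 4.2, the fields are independent and centered, so their contributions add. By Lemma B.2(1), the constant is at most
$$(1+K\Lambda^{-2})\big((1-\Lambda^{-1})^2+K\Lambda^{-6}\big)\le1$$
for the two-lane instance, and at most $1/4+o(1)$ for the lattice instance. ∎

The next lemma says that nearly isotropic increments add like orthogonal vectors.

**Lemma B.4.** *Let $(Z_t)_{t\le N^2}$ be a Euclidean martingale with deterministic $Z_0$, increments $\xi_t$ and conditional covariances $\Sigma_t$. Let $S_0>0$ and $S_t=S_0+\sum_{j<t}\operatorname{tr}\Sigma_j$. Suppose that, for all $t$,*
$$\|Z_0\|^2\le S_0,\qquad\|\xi_t\|^2\le\Lambda^{-6}S_0,\qquad\sum_{j<t}\|\Sigma_j\|\le K\Lambda^{-4}S_t .$$
*Then, for any fixed orthogonal projection $\Pi$, w.o.p. for all $t$,*
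$$\Big|\,\|\Pi Z_t\|^2-\|\Pi Z_0\|^2-\sum_{j<t}\operatorname{tr}(\Pi\Sigma_j)\Big|\le S_t/\Lambda .$$

*Proof.* The expression inside the absolute value is a martingale $X_t$ with increments
$$2\langle\Pi Z_t,\xi_t\rangle+\|\Pi\xi_t\|^2-\operatorname{tr}(\Pi\Sigma_t).$$
Fix $U=2^iS_0$ with $i\ge0$. Stop at the first $t$ with $S_{t+1}>U$ or $\|\Pi Z_t\|^2>2U$. This is a stopping time because $S$ is predictable.

The stopped martingale has increments at most $KU\Lambda^{-3}$. Its predictable variation is at most
$$K\sum_t\big(U\|\Sigma_t\|+U\Lambda^{-6}\operatorname{tr}\Sigma_t\big)\le KU^2\Lambda^{-4}.$$
By Freedman's inequality, it stays within $U/(2\Lambda)$ w.o.p. On that event $\|\Pi Z_t\|^2\le S_t+U/(2\Lambda)<2U$, so the second stopping condition is never met.

Since $S_t\le(t+1)S_0$, only $\mathcal O(\Lambda)$ values of $i$ matter. Take a union bound over them, and for each $t$ use the value with $S_t\le U<2S_t$. ∎

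### B.2 The Two-Lane Instance

Superscripts denote coordinates, and $v'_t=(v_t^x,v_t^w,v_t^z)$. Put
$$n_*=N\Lambda^2,\qquad\mu=\alpha\eta^{3/2}\lambda=\alpha^2\eta^2/\Lambda,\qquad S_t=\eta^{3/2}+\sum_{j<t}\operatorname{tr}\Sigma_j .$$
We often use that $\eta$ is smaller than every fixed power of $1/\Lambda$. A run is *regular* if, for all $t\le n_*$,
$$\|v_t\|\le\Lambda^2,\qquad|e_t^y|\le\lambda/4,\qquad\|e_t\|^2\le2S_t,\qquad\|v_t^x\|^2\ge(1-2/\Lambda)S_t-S_0.\tag{8}$$

**Lemma B.5.** *From any starting point, a run is regular w.o.p. A regular run has the following properties for $t\le t'\le n_*$.*

1. *If $\Lambda S_0\le S_t\le\Lambda^{-2}$, then $S_{t+1}\ge(1+(1-6/\Lambda)\nu)S_t$.*
2. *$S_{t'}\le K(S_t+\eta\beta+\eta\Lambda^{-2})e^{K(t'-t)/N}$. The term $\eta\Lambda^{-2}$ can be dropped if $\theta_t,\dots,\theta_{t'}\in\mathcal Q_2$.*
3. *$|\bar y_{t+1}-\bar y_t|\le2\mu$. If $\theta_t\in\mathcal Q_4$ and $|\bar y_t|\le1$, then $|\bar y_{t+1}|\le|\bar y_t|-\mu/4$.*

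*Proof.* By Pinelis's inequality, $\|e_0\|\le\Lambda/\sqrt N$ w.o.p. Condition on such an $e_0$, and stop the run if $\|v_t\|>\Lambda^2$. Before stopping,
$$|\nabla^z_{t+1}-\nabla^z_t|\le\beta\eta|v_t^z|,\qquad|\nabla^w_{t+1}-\nabla^w_t|+|\nabla^y_{t+1}-\nabla^y_t|\le K\eta^2\Lambda^2.\tag{9}$$
Lemmas B.2 and B.3 then give $\|\xi_t\|\le K\eta$. The first field does not depend on $y$, so they also give $|\xi_t^y|\le K\Lambda^{-3}\eta\lambda$. Pinelis's inequality over $n_*$ steps shows that, w.o.p., $\|e_t\|\le\Lambda^2/2$ and $|e_t^y|\le\lambda/4$. In particular, the run is not stopped.

Next we check isotropy. Write
$$\operatorname{Cov}D=(1-\Lambda^{-1})^2\,\Xi_1+\Lambda^{-6}\,\Xi_2,$$
where $\Xi_1$ comes from $\zeta_\eta$ and $\Xi_2$ from $\Gamma\zeta_{\eta\lambda}$.

- Lemma B.2(2) gives $\|\Xi_1\|\le10\operatorname{tr}\Xi_1/d$.
- The increment of $\nabla(\Gamma\zeta_{\eta\lambda})$ equals $\Gamma(\bar w_{t+1},\bar y_{t+1})$ times the increment of $\nabla\zeta_{\eta\lambda}$, up to a remainder of norm at most $\eta^2$. Hence $\|\Xi_2\|\le K\operatorname{tr}\Xi_2/d+K\eta^4$.
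- We have $|v_t^z|\le\Lambda^2\min(\|v'_t\|,1)$ and $\beta\le\Lambda^{-4}$. So (9) and Lemma B.2(2) give $\|\mathbb E_sD\|^2\le K\operatorname{tr}\Xi_1/d+K\eta^4\Lambda^4$.

By (7), $\|\Sigma_t\|\le K\Lambda^{-4}\operatorname{tr}\Sigma_t+K\eta^4\Lambda^4$. Since $n_*\eta^4\Lambda^4\le\Lambda^{-4}S_0$, Lemma B.4 applies to the stopped martingale $e_t$.

Taking $\Pi=I$ gives the third inequality in (8). Taking the projection onto $x$ gives the fourth, because $v_t^x=e_t^x$ and $\operatorname{tr}(\Pi\Sigma_j)\ge\operatorname{tr}\Sigma_j-3\|\Sigma_j\|$.

*Part 1.* Here $\|v'_t\|^2\ge(1-3/\Lambda)S_t$. If $\|v'_t\|^2\le1/\Lambda$, Lemma B.2(1) gives $\operatorname{tr}\Sigma_t\ge(1-3/\Lambda)\nu\|v'_t\|^2$. Otherwise, Lemma B.2(2) gives $\operatorname{tr}\Sigma_t\ge c\nu/\Lambda\ge\nu S_t$.

*Part 2.* By (7), (8), (9) and Lemma B.2,
$$\operatorname{tr}\Sigma_j\le K\eta^2\big(\|v'_j\|^2+\lambda^2+S_0\big)\le K\eta^2\big(S_j+(\nabla_j^z)^2+(\nabla_j^w)^2+\lambda^2\big).$$
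The last two terms in the bracket are at most $K\eta\Lambda^{-2}$. They are absent if $\theta_j,\theta_{j+1}\in\mathcal Q_2$, where $\partial_wV$, $\Gamma$ and $\nabla\Gamma$ vanish.

Applying (5) to the function $\beta\cos z$ alone gives
$$\sum_{j=t}^{t'-1}(\nabla_j^z)^2\le\frac{4\beta}\eta+\sum_{j=t}^{t'-1}(e_j^z)^2 .$$
Therefore $S_{t'}\le S_t+K\eta\beta+\frac KN\sum_{j=t}^{t'-1}(S_j+\eta\Lambda^{-2})$, where the term $\eta\Lambda^{-2}$ is absent inside $\mathcal Q_2$. Grönwall's inequality proves the claim.

*Part 3.* This follows from $v_t^y=\lambda\chi(\bar w_t)\cos\bar y_t+e_t^y$, from (8), and from $\cos1>1/2$. ∎

**Lemma B.6.** *Suppose that an epoch of PAGE-PG starts at an active point with $|\bar y|\le0.9$. Consider the event that its run is regular, its length is at most $n_*$, and the next epoch starts in a given target set. This event has probability at least*
$$P_w=c\,\alpha^{2q}\Lambda^{-19}\quad\text{for each of the targets }\{\bar w\in I_+(1)\},\ \{\bar w\in I_-(1)\},$$
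$$P_z=c\,\alpha^2\Lambda^{-12}\eta^{q}\quad\text{for the target }\{|\sin z|\ge1/2\}.$$

*Proof.* **Step 1: an initial error appears.** Consider a regular run. For $t\le N$, Lemma B.5(2) gives $S_t\le K\eta\Lambda^{-2}$, so $|v_t^w|\le K\sqrt\eta/\Lambda$. During these steps $\bar w$ moves by at most $K/\Lambda$, and $\bar y$ by at most $2\mu N=o(1)$. The iterates therefore stay outside $\mathcal Q_3$ and satisfy (3).

If $\|e_t\|\le\lambda/4$, then $\|v_t\|\ge\lambda/4$. Otherwise $S_t\ge\lambda^2/32$, and (8) gives $\|v_t\|\ge\lambda/8$. In both cases Lemma B.2(2), applied to the second field, gives $\operatorname{tr}\Sigma_t\ge c\Lambda^{-6}\eta^2\lambda^2$ for $t<N$. Hence
$$S_N\ge cU_0,\qquad U_0:=\Lambda^{-6}\lambda^2=\alpha^2\Lambda^{-8}\eta .$$

**Step 2: the error grows.** Let $i\in\{w,z\}$ be the coordinate that defines the target. Put $U=\eta\Lambda^5$ if $i=w$, and $U=\Lambda^{-2}$ if $i=z$. By Lemma B.5(1) and $\log(U/U_0)\le K\Lambda$, a regular run reaches $S_t\ge U$ by time
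$$n_U=\big\lceil\nu^{-1}\log(U/U_0)+KN\big\rceil\le n_*-N .$$
Let $t_U$ be the first time with $S_t\ge U$, capped at $n_U$. Then $S_{t_U}\le2U$.

On a regular run, Lemma B.5(2) gives $U\le S_t\le KU$ for $t_U\le t\le t_U+N$. For these $t$ we have $U/2\le\|v'_t\|^2\le1/4$. Lemma B.2(3) and (7) give $(\Sigma_t)_{ii}\ge cU/(Nd)$.

**Step 3: the coordinate moves far.** Let
$$X=\sum_{j=0}^{N-1}e^i_{t_U+j}=Ne^i_{t_U}+\sum_{j=0}^{N-1}(N-1-j)\,\xi^i_{t_U+j}.$$
Orthogonality of martingale increments gives $\mathbb EX^2\ge cN^2U/d$. On regular runs, $X^2\le KN^2U$. Irregular runs contribute negligibly to $\mathbb EX^2$, since $|X|$ is always bounded by a polynomial in $N$. So, with probability at least $c/d$, the run is regular and $|X|\ge cN\sqrt{U/d}$.

For both choices of $i$ we have $\sup|\partial_iV|=o(\sqrt{U/d})$. On the event just described, coordinate $i$ is therefore displaced by at least $c\eta N\sqrt{U/d}$, in steps of length at most $K\eta\sqrt U$.

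The target is periodic in this coordinate and contains an interval of fixed proportion in each period. Measured in periods, the displacement tends to infinity and the step length tends to zero. The number of iterates in the target is thus at least a constant times the displacement divided by the maximal step length. This is at least $cN/\sqrt d$.

**Step 4: the coin ends the epoch there.** The epoch length is independent of the run. It takes each value in $\{1,\dots,n_U+N\}$ with probability at least
$$N^{-1}(1-1/N)^{n_U+N}\ge cN^{-1}(U_0/U)^q .$$
The event in the lemma therefore has probability at least $c\,d^{-3/2}(U_0/U)^q$. Substituting the two values of $U$ and using $q<1$ gives the claim. ∎

**Lemma B.7.** *If $j_0$ is a large enough constant, the following holds. When an epoch of PAGE-PG starts in $\mathcal Q_1$ with $|\bar y|\le1$, then with probability at least $1/2$ the iterates reach $|\bar y|<1/2$ without leaving $\mathcal Q_2$.*

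*Proof.* Let $n=\lceil3/\mu\rceil\le N\Lambda^K$. At most $1+n/N$ epochs start in the next $n$ steps, in expectation. By a union bound, with probability at least $1/2$ all of them are regular and have length at most $\lceil N\log(4+4n/N)\rceil$. We work on this event.

As long as the iterates remain in $\mathcal Q_2$, Lemma B.5(2) and (8) give $\|e_t\|^2\le\eta\beta\Lambda^K$. Since $\partial_wV=0$ there, $\bar w$ moves in total by at most
$$n\eta^{3/2}(\eta\beta\Lambda^K)^{1/2}\le\sqrt\beta\,\Lambda^{K_1},$$
where $K_1$ does not depend on $j_0$.

Choose $j_0=\max(4,2K_1+1)$, so that this bound is less than $1$. By induction, $\bar w$ stays within distance $2$ of the center of its lane until $|\bar y|<1/2$. Meanwhile $|\bar y|$ falls by between $\mu/4$ and $2\mu$ per step. It therefore drops below $1/2$ within $n$ steps, while the iterate is still in $\mathcal Q_2$. ∎

### B.3 The Lattice Instance

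Put $\iota=\eta b/(2\sqrt N)$, $u_t=(\|\nabla_t\|^2+\iota^2)^{1/2}$ and $\bar u_t=\min(u_t,b)$.

**Lemma B.8.** *There is a numerical constant $c_0\in(0,1)$ such that a run from any starting point satisfies, w.o.p. for all $t\le T$,*
$$\bar u_t\ge c_0\min\big(e^{c_0\nu t}\,\bar u_0,\ b\big).$$

*Proof.* **Step 1: noise bounds.** Let $m_t=\min(\|v_t\|,b)$, and stop the run if $\|v_t\|>N^{2/5}b$. Before stopping,
$$\|\nabla_{t+1}-\nabla_t\|\le\nu\|v_t\|\le KN^{-1/10}\eta m_t .$$
Lemmas B.2 and B.3 then give
$$\|\xi_t\|\le K\eta m_t,\qquad\nu m_t^2/10\le\operatorname{tr}\Sigma_t\le2\nu m_t^2,\qquad\|\Sigma_t\|\le2\nu m_t^2/d.\tag{10}$$
By Pinelis's inequality, w.o.p. for all $t\le2T$,
$$\|v_t\|\le K\sqrt\eta+\Lambda\eta b\sqrt T\le K\Lambda N^{3/8}b .$$
So the run is not stopped.

**Step 2: the first estimate.** In the notation of Lemma B.3,
$$v_0=\big(1+\mathcal O(1/\Lambda)\big)\nabla_0+\frac1{2N}\sum_{i=1}^N\psi_i\nabla\zeta^{(i)}_{\eta b}(\theta_0).$$
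The $N$ noise terms, including the factor $1/(2N)$, are independent and centered. Each has norm at most $K\iota/\sqrt N$ and covariance $(1+o(1))\iota^2I/(Nd)$. Apply Lemma B.4 to their partial sums, started at $\nabla_0$, with $S_0=u_0^2$. This gives $\|v_0\|=(1+o(1))u_0$ w.o.p.

**Step 3: the estimate changes slowly.** Let $n=\lceil1/(100\nu)\rceil$. Fix $t\le T$, condition on the run up to time $t$, and write $m=m_t>0$ and $Z_j=e_{t+j}-e_t$. Stop also if $m_{t+j}\notin[m/2,2m]$.

By (10), the traces over $n$ steps sum to at most $m^2/12$. Lemma B.4 with $S_0=4m^2$ gives $\|Z_j\|\le m/3$ w.o.p. We have $v_{t+j}=v_t+Z_j+\nabla_{t+j}-\nabla_t$ and $n\eta L_0\le\varepsilon/2$. Induction on $j\le n$ therefore gives
$$\|\nabla_{t+j}-\nabla_t\|\le\varepsilon\|v_t\|,\qquad\|v_{t+j}-v_t\|\le\|v_t\|/2.\tag{11}$$
Thus no stopping occurs, and $\operatorname{tr}\Sigma_{t+j}\ge\nu m^2/40$ throughout.

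**Step 4: the estimate grows.** If $\|v_t\|\le2b$, apply Lemma B.4 to $v_t+Z_j$ with $S_0=4m^2$. W.o.p.,
$$\|v_t+Z_n\|^2\ge\|v_t\|^2+m^2/5000\ge(1+1/20000)\|v_t\|^2 .$$
By (11), $\|v_{t+n}\|\ge(1+\varepsilon)\|v_t\|$. If instead $\|v_t\|>2b$, then (11) gives $\|v_{t+n}\|\ge b$. In both cases,
$$m_{t+n}\ge\min\big((1+\varepsilon)m_t,\ b\big).\tag{12}$$

**Step 5: the iterate avoids the lattice.** Define the path with frozen error by $\hat\theta_0=\theta_t$ and $\hat\theta_{j+1}=\hat\theta_j+\eta(\nabla V(\hat\theta_j)+e_t)$. It is determined at time $t$. Induction gives, for $j\le n$,
$$\|\theta_{t+j}-\hat\theta_j\|\le\eta nm,\qquad\Big\|\theta_{t+j}-\hat\theta_j-\eta\sum_{i<j}Z_i\Big\|\le\varepsilon\eta nm .$$
Let $\theta^\circ$ be a lattice point nearest to $\hat\theta_n$. If $\|\hat\theta_n-\theta^\circ\|\ge2\eta nm$, then $\operatorname{dist}(\theta_{t+n},\mathcal L)\ge\eta nm$.

Otherwise, $\theta^\circ$ is also nearest to $\theta_{t+n}$, because $\eta nb=o(1/k)$. In this case apply Lemma B.4, with $S_0=4m^2$, to
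$$Y_j=\frac{\hat\theta_n-\theta^\circ}{\eta n}+\sum_{i<j}\frac{n-1-i}n\,\xi_{t+i}.$$
W.o.p., $\|Y_n\|^2\ge(1-o(1))m^2/12000$. Since $\eta nY_n=\hat\theta_n-\theta^\circ+\eta\sum_{i<n}Z_i$, we obtain $\operatorname{dist}(\theta_{t+n},\mathcal L)\ge\eta nm/200$.

In both cases, (4) and $n\eta L_0\ge\varepsilon/100$ give
$$\|\nabla_{t+n}\|\ge10^{-10}\,m_t.\tag{13}$$

**Step 6: conclusion.** Take a union bound over $t$. Step 2, (11) and (12) give
$$m_t\ge\tfrac14\min\big((1+\varepsilon)^{\lfloor t/n\rfloor}\bar u_0,\ b\big).$$
For $t\ge n$, the lemma follows from this bound at time $t-n$ and from (13). For $t<n$, Step 2 and (11) give $u_t\ge u_0-\varepsilon\|v_0\|\ge u_0/2$. ∎

## C Proof of the Main Theoretical Results

**Proof of Theorem 4.4.** *Part 1.* Averaging (6) over the coin gives
$$\mathbb E\|e_{t+1}\|^2\le(1-p)\mathbb E\|e_t\|^2+\nu\,\mathbb E\|v_t\|^2+p\sigma^2/N .$$
Summing over $t$ yields
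$$\sum_{t<T}\mathbb E\|e_t\|^2\le\kappa^2\sum_{t<T}\mathbb E\|v_t\|^2+\sigma^2(1+T/N).$$
For large $N$ we have $\kappa^2\le1-\eta L$. Summing (5) then gives $T\mathcal E\le K/\eta+\sigma^2(1+T/N)$, so $\mathcal E=\mathcal O(1/N)$.

*Part 2.* Let $r=(1-1/\Lambda)p/\nu'$, so that $r\in(0,1)$ and $r=\kappa^{-2}-\mathcal O(1/\Lambda)$. Apply Lemma B.1, Jensen's inequality and the tangent bound for the concave map $u\mapsto u^r$:
$$\begin{aligned}\mathbb E_t\Phi_{t+1}^r&\le(1-p)\Big[\Phi_t^r+r\nu'\Phi_t^{r-1}\big(\Phi_t-\|\nabla_t\|^2\big)\Big]+p(K\eta)^r\\&\le\Phi_t^r-\frac p\Lambda\Big[\Phi_t^r+\Phi_t^{r-1}\|\nabla_t\|^2\Big]+p(K\eta)^r .\end{aligned}$$
The last bracket is at least $c\|\nabla_t\|^2$. Indeed, its second term suffices if $\Phi_t\le1$. If $\Phi_t>1$, its first term suffices, because $\|\nabla V\|\le GR/(1-\gamma)^2$.

Summing over $t$ and using $\mathbb E\Phi_0^r\le(K\eta)^r$ gives
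$$\mathcal E\le K\Lambda\eta^r(1+N/T)=\mathcal O\big(N^{-1/(2\kappa^2)}\log N\big).$$

*Part 3.* Let $n$ be the length of the first epoch, which is independent of its run. By Lemma B.1,
$$\mathbb E\min_{t<T}\|\nabla_t\|^2\le K\sqrt N\;\mathbb E\frac1{\min(n,N)}\le K\sqrt N\,\frac{\log N}N .\qquad∎$$

**Proof of Theorem 4.5.** We use the two-lane instance, and call a time $t$ active if $\theta_t$ is active. Let $\mathcal G$ be the event that, up to time $T$:

- every epoch is regular and has length at most $n_*$;
- any $n_*$ successive active times include a refresh.

By Lemma B.5 and Appendix A, $\mathcal G$ holds w.o.p. On $\mathcal G$, Lemma B.5(3) applies to every step.

*The climb is never completed.* Call a refresh a *trial* if it occurs at an active point with $\bar y\in[0.6,0.9]$. Condition on the past at a trial.

By Lemma B.6 and $\mu n_*=o(1)$, with probability at least $P_w$ the next epoch starts in $\mathcal Q_1$ with $\bar y\in[1/2,1]$. By Lemma B.7, with probability at least $1/2$ the iterates then reach $\bar y<1/2$ before any further trial. So, from any fixed time, the probability that $J$ trials occur before $\bar y<1/2$ is at most $(1-P_w/2)^{J-1}$.

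Suppose that $\mathcal G$ holds and $\bar y$ exceeds $0.9$ by time $T$. Consider its last crossing of $[0.6,0.9]$ before this first happens. During the crossing, $\bar y$ increases only at active times, and by at most $2\mu$ each time. The crossing therefore contains at least $0.1/\mu$ active times, and hence at least
$$J=\lfloor0.1/(\mu n_*)\rfloor\ge c\,\alpha^{-2}\Lambda^{-1}$$
trials. By the choice of $\alpha$,
$$JP_w\ge c\,\alpha^{-2(1-q)}\Lambda^{-20}=c\Lambda^2 .$$
Take a union bound over the starting time of the crossing, and argue in the same way for negative $\bar y$. We conclude that, w.o.p., $|\bar y_t|\le0.9$ for all $t\le T$. By (3), on this event
$$\min_{t<T}\|\nabla_t\|^2\ge\lambda^2/4=\tilde\Omega(N^{-1/2}).$$

*A constant fraction of the times is active.* Work on the same event, intersected with $\mathcal G$. If $A$ of the first $n$ times are active, Lemma B.5(3) gives
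$$0\le|\bar y_n|\le2\mu A-\tfrac\mu4(n-A),$$
so $A\ge n/9$. In expectation, there are therefore at least $T/20$ active times $t\in[1,T/2]$ with $|\bar y_t|\le0.9$.

*Large gradients occur.* Each such time is a refresh with probability $1/N$. By Lemma B.6, with conditional probability at least $P_z$ the next refresh then occurs before time $T$ at a point with $|\sin z|\ge1/2$. Distinct refreshes have distinct successors, and the coin at time $t$ is independent of $\theta_t$. Counting the refreshes at points with $|\sin z|\ge1/2$ gives
$$\frac1N\sum_{t=1}^{T-1}\mathbb P\big(|\sin z_t|\ge\tfrac12\big)\ge\frac{T}{20N}P_z .$$
Since $|\partial_zV|=\beta|\sin z|$, we obtain $\mathcal E\ge\beta^2P_z/80=\tilde\Omega(N^{-1/(2\kappa^2)})$. ∎

**Proof of Theorem 4.6.** Rounding $T$ up to a multiple of $N$ costs at most a factor $2$. Applying the last claim of Lemma B.1 to each epoch gives $\mathcal E=\mathcal O(N^{-1/2})$.

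Now let $\kappa<\sqrt2$. Within one epoch, write $A_t=\mathbb E\|v_t\|^2$ and $A=\sum_{t<N}A_t$. By (6),
$$\mathbb E\|e_t\|^2\le\sigma^2/N+\nu\sum_{j<t}A_j .$$
Apply the Cauchy–Schwarz inequality twice, and use $\sum_tA_t\sum_{j<t}A_j\le A^2/2$:
$$\sum_{t<N}\mathbb E\langle e_t,v_t\rangle\le\Big(N\sum_{t<N}A_t\,\mathbb E\|e_t\|^2\Big)^{1/2}\le\Big(\sigma^2A+\frac{\kappa^2A^2}2\Big)^{1/2}\le\sigma\sqrt A+\frac\kappa{\sqrt2}A .$$
By the first inequality in (5), the expected gain in $V$ over the epoch is at least
$$\eta\Big[\Big(1-\frac{\eta L}2-\frac\kappa{\sqrt2}\Big)A-\sigma\sqrt A\Big]\ge\eta(cA-K).$$
Since $V$ is bounded, the sum of $A$ over all epochs is at most $K(1/\eta+T/N)$.

Finally, $\|\nabla_t\|^2\le2\|v_t\|^2+2\|e_t\|^2$ shows that each epoch contributes at most $2(1+\kappa^2)A+2\sigma^2$ to $T\mathcal E$. Hence $\mathcal E=\mathcal O(1/N)$. ∎

**Proof of Theorem 4.7.** We use the lattice instance. By Appendix A, whatever the switching rule, w.o.p. the conclusion of Lemma B.8 holds for the runs launched at all times $t<T$. We work on this event.

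Let the epochs start at times $0=t_1<\dots<t_J<T$, and put $t_{J+1}=T$. Define
$$x_j=\log(b/\bar u_{t_j})\ge0,\qquad n_j=\min\Big(t_{j+1}-t_j,\ \frac{x_j}{c_0\nu}\Big).$$
Lemma B.8 has two consequences. First, all but at most $n_j+1$ iterates of epoch $j$ satisfy $u_t\ge c_0b$. Second,
$$x_{j+1}\le x_j-c_0\nu n_j+\log(1/c_0).$$
Summing over $j$ shows that the number of times $t<T$ with $u_t<c_0b$ is at most
$$J+\frac{x_1+J\log(1/c_0)}{c_0\nu}.$$
Here $x_1\le\log(b/\iota)=\mathcal O(\Lambda)$ and $\mathbb EJ\le1+T/N$. Including the exceptional event, the expected number of such times is at most
$$T\,\frac{\log(1/c_0)}{c_0\kappa^2}+o(T).$$
Set $\kappa_0^2=4\log(1/c_0)/c_0$. For $\kappa\ge\kappa_0$ and large $N$, this expectation is at most $T/2$. Since $\|\nabla_t\|^2=u_t^2-\iota^2$, we conclude that
$$\mathcal E\ge c_0^2b^2/2-\iota^2=\Omega\big(N^{-1/2}\log^{-6}N\big).\qquad∎$$
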